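\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}

\title{The Price of Built-in Security in Resilient Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A security layer for linear average consensus is transparent if it leaves unchanged every fault-free trajectory of initial diameter at most $c$. This paper asks how far Byzantine agents can pull the benign ones from the convex hull of their initial states under the best transparent layer. We consider at most $N$ agents in $\mathbb R^d$, $((d+1)F+1)$-robust graphs, $F$-local attacks, and doubly stochastic weights bounded below by a sufficiently small constant. This constant, $d$ and $F$ are fixed. For deterministic layers with a clock but no memory, we determine the optimal worst-case distance up to constant factors. When agents know only their own weights, it is $\Theta(cN^2)$ for switching weights, $\Theta(cN)$ for fixed weights, and $\Theta(c\log^{3/2}N)$ for fixed symmetric weights. Knowing the whole matrix lowers the last value to $\Theta(c\log N)$ and leaves the second unchanged. By comparison, the decaying-threshold rule of Yan, Li, Mo and Wen, tuned to avoid false alarms, suffers $\Omega(cN^2)$ on a known symmetric network. Storing the initial state reduces the distance to $c$, which on directed networks is asymptotically optimal among deterministic averaging algorithms.
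\end{abstract}

\section{Introduction}
Linear averaging is a basic component of distributed estimation and control, and a single misbehaving agent can steer it to any value. Resilient consensus algorithms prevent this by filtering the received data. Scalar states are protected by discarding extreme values \citep{leblanc}, and vector states by moving toward an intersection of convex hulls \citep{mendes,vaidyagarg,vaidya}. These filters also act when nobody misbehaves, so the network generally loses the average that it was built to compute. Methods based on detection can retain it, but they use stored observations and a model of the network \citep{sundaram,pasqualetti} or two-hop information \citep{yuan}.

\citet{yan} propose a lighter solution, which they call a built-in security guarantee. In their Algorithm~2, an agent performs the ordinary linear update if the received values agree to within a threshold $c_0\sigma^k$, and a resilient update otherwise. The threshold is meant to be large enough that fault-free trajectories are untouched. Under attack, their stated bound on the distance from the convex hull of the benign initial states is of order $c_0/(1-\sigma)$. They leave a tighter estimate for their rule as future work.

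This paper asks how much of that loss is unavoidable for \emph{any} rule that is invisible in the absence of faults. We have not found this question in the literature. We study it on $((d+1)F+1)$-robust graphs with at most $N$ agents, under $F$-local attacks, with a known bound $c$ on the fault-free initial diameter and a fixed, sufficiently small lower bound on the weights. The contributions are as follows.

1) We determine the order of the optimal worst-case loss among deterministic memoryless rules. For agents that know only their own weights, it is $cN^2$, $cN$ and $c\log^{3/2}N$ for switching, fixed, and fixed symmetric weights, respectively. For agents that know the whole fixed matrix, it is $cN$ in general and $c\log N$ in the symmetric case. The lower bounds assume no continuity or invariance of the rule.

2) One algorithm attains all of these orders. It tests the length of the agent's own step as well as the disagreement in its neighborhood. For symmetric weights, the permitted step length comes from a discrete-time form of a speed limit known in stochastic thermodynamics \citep{liu,nishiyama}. In contrast, every tuning of the rule of \citet{yan} that avoids false alarms loses $\Omega(cN^2)$ on a certain fixed symmetric network.

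3) If each agent stores its initial state, the loss drops to $c$. On directed networks, no deterministic averaging algorithm has a worst-case loss below $(1-O(1/N))c$, whatever its memory and messages.

Sections~\ref{sec:pre} and \ref{sec:form} give the preliminaries, the problem and the main theorem. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:low} proves the lower bounds and compares the results with earlier work. Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Throughout, $d\ge1$ and $F\ge1$ are integers and
\[
r\triangleq(d+1)F+1\ge3 .
\]

\subsection{Graph theory}
A digraph is \emph{$r$-robust} if, among any two disjoint nonempty sets of agents, at least one contains an agent with $r$ or more in-neighbors outside that set. All networks constructed below are robust by the following observation of \citet{leblanc}.

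\begin{lemma}\label{lem:grow}
Suppose that the agents can be ordered so that an initial segment of at least $2r$ agents is a clique, and every later agent has at least $r$ earlier in-neighbors. Then the digraph is $r$-robust.
\end{lemma}
\begin{proof}
If two sets violate the definition, the first agent of each lies in the clique. One of the sets contains at most half of the clique. Its first agent then has $r$ in-neighbors outside it, a contradiction.
\end{proof}

\subsection{Attack model}
The agents are divided into a benign set $\mathcal B$ and a faulty set $\mathcal F$. Faulty agents may collude and may send different values to different recipients. The attack is \emph{$F$-local}: at every time, every agent has at most $F$ faulty in-neighbors. When the recipient is understood, $x^j(k)$ denotes the value received from agent $j$ at time $k$.

\subsection{Notations}
We write $\Xi(k)$ for the convex hull of the benign states at time $k$, $\mathbb B_\delta$ for the closed Euclidean ball of radius $\delta$ about the origin, and $e$ for a fixed unit vector in $\mathbb R^d$. Logarithms are natural unless a base is shown.

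For probability vectors $p,p'$, let $\TV(p,p')\triangleq\frac12\|p-p'\|_1$. Splitting $p-p'$ into its positive and negative parts shows that, for points $v^j$ of any normed space,
\begin{equation}\label{eq:tv}
\Big\|\sum_j(p_j-p'_j)v^j\Big\|\le\TV(p,p')\max_{j,l}\|v^j-v^l\| .
\end{equation}

For a multiset $\mathcal Y$ of $r$ points in $\mathbb R^d$, let $\Psi(\mathcal Y)$ be the intersection of the convex hulls of all its sub-multisets of size $r-F$. Any $d+1$ of these sub-multisets share an element, so $\Psi(\mathcal Y)\ne\varnothing$ by Helly's theorem.

\section{Problem Formulation}\label{sec:form}
Agents $1,\dots,n$, where $2\le n\le N$, are meant to run the nominal iteration
\begin{equation}\label{eq:nom}
x^i(k+1)=x^i(k)+u^i(k),\qquad u^i(k)\triangleq\sum_{j}a^{ij}(k)\big(x^j(k)-x^i(k)\big).
\end{equation}
Agent $j\ne i$ is an in-neighbor of $i$ at time $k$ if $a^{ij}(k)>0$. A \emph{protocol} is a sequence of doubly stochastic matrices $A(k)=[a^{ij}(k)]$, each with an $r$-robust graph, whose diagonal entries and nonzero entries are all at least $\alpha>0$. We consider three nested classes: all protocols, which we call \emph{switching}; the \emph{fixed} protocols, with $A(k)\equiv A$; and the \emph{fixed symmetric} protocols.

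A \emph{guard} is a deterministic update law that the benign agents use in place of \eqref{eq:nom}. It may depend on the class and on $N,c,\alpha,d,F$. It is \emph{memoryless} if, for a given protocol, $x^i(k+1)$ is a function of $k$, $i$, $x^i(k)$ and the values just received, labeled by their senders. A memoryless guard is \emph{local} if this function depends on the protocol only through the current in-neighbors of $i$ and their weights. In particular, it knows the bound $N$ but not $n$. It is \emph{informed} if it may depend on the whole protocol.

\begin{definition}[Transparency]
A guard is transparent if, for every protocol in the class, the states obey \eqref{eq:nom} whenever $\mathcal F=\varnothing$ and $\max_{i,j}\|x^i(0)-x^j(0)\|\le c$.
\end{definition}

Some bound $c$ is needed, since otherwise every value would have to be accepted at time $0$. Under attack we use the two requirements of \citet{yan}.

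\begin{definition}[Resilient consensus]
A guard achieves resilient consensus with loss $\delta$ if the following hold for every protocol in the class, every $F$-local attack and all initial states:
\begin{enumerate}
\item \emph{Agreement:} the benign states converge to a common point;
\item \emph{$\delta$-Validity:} the benign states always lie in $\Xi(0)+\mathbb B_\delta$.
\end{enumerate}
\end{definition}

The \emph{price of transparency} is the infimum of the losses achieved by transparent guards of a given kind.

\begin{theorem}\label{thm:main}
Fix $d$, $F$ and $0<\alpha\le1/(4r^2)$. As $N\to\infty$, the price of transparency for memoryless guards is
\begin{enumerate}
\item $\Theta(cN^2)$ for local guards on switching protocols;
\item $\Theta(cN)$ for local guards, and also for informed guards, on fixed protocols;
\item $\Theta(c\log^{3/2}N)$ for local guards on fixed symmetric protocols;
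\item $\Theta(c\log N)$ for informed guards on fixed symmetric protocols.
\end{enumerate}
The implied constants depend only on $r$ and $\alpha$. For guards with memory, the price is at most $c$ in all three classes, and at least $(1-1/\lfloor N/(2r)\rfloor)c$ on fixed protocols when $N\ge6r$.
\end{theorem}

\section{A Transparent Resilient Consensus Algorithm}\label{sec:alg}
Let $\tau$ be a known positive integer such that, in every product $A(k+\tau-1)\cdots A(k)$, any two rows are at total variation distance at most $1/2$. Let $\beta$ be a known positive lower bound on the diagonal entries. One can always take $\beta=\alpha$, and Lemma~\ref{lem:speed} gives a value of $\tau$ that is always valid. Put
\begin{equation}\label{eq:lambda}
\lambda(k)\triangleq c\,2^{-\lfloor k/\tau\rfloor}.
\end{equation}
Algorithm~\ref{alg} also uses step limits $\nu^i(k)\ge0$ and a waiting time $K\ge0$, which are chosen in Theorem~\ref{thm:up}.

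\begin{algorithm}[ht]
\caption{Update of benign agent $i$ at time $k$}\label{alg}
\begin{enumerate}
\item Receive the in-neighbors' values, compute $u^i(k)$, and test whether
\begin{align}
\|x^j(k)-x^i(k)\|&\le\lambda(k)\quad\text{for every in-neighbor }j,\label{eq:T1}\\
\|u^i(k)\|&\le\nu^i(k).\label{eq:T2}
\end{align}
\item If both tests pass, make the \emph{nominal step} $x^i(k+1)=x^i(k)+u^i(k)$.
\item If a test fails and $k<K$, keep the current state.
\item If a test fails and $k\ge K$, make the \emph{safe step}. For $\ell=1,\dots,d$, let $\mathcal Y^\ell$ and $\mathcal Z^\ell$ consist of the $r$ received values with the smallest and the largest $\ell$-th entries. Choose $y^\ell\in\Psi(\mathcal Y^\ell)$ and $z^\ell\in\Psi(\mathcal Z^\ell)$ by any fixed rule, and set
\[
x^i(k+1)=\frac12x^i(k)+\frac1{4d}\sum_{\ell=1}^d(y^\ell+z^\ell).
\]
\item Transmit $x^i(k+1)$.
\end{enumerate}
\end{algorithm}

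Applying robustness to $\{i\}$ and its complement shows that $i$ has at least $r$ in-neighbors, so the safe step is well defined. The two tests have separate roles. Test \eqref{eq:T1} enforces agreement, while test \eqref{eq:T2} limits the loss.

\begin{remark}
The points $y^\ell,z^\ell$ and the idea of switching on a decaying threshold are due to \citet{yan}. They move toward the center of the bounding box of the $2d$ points. For $d\ge3$, such a center can lie outside the convex hull, as the three coordinate vectors of $\mathbb R^3$ show. We therefore take the mean of the points. Both the obstruction and this kind of remedy appear in \citet{charron}.
\end{remark}

\subsection{Performance in the presence of faulty agents}
The following lemma is proved in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:res}
Algorithm~\ref{alg} achieves resilient consensus, at an exponential rate, with loss
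\begin{equation}\label{eq:loss}
\max_i\sum_{k<K}\nu^i(k)+\sum_{k\ge K}\max_i\nu^i(k).
\end{equation}
Exponential agreement also holds if \eqref{eq:T2} is replaced by any other test.
\end{lemma}

\subsection{Performance in the absence of faulty agents}
Transparency requires $\nu^i(k)$ to bound every fault-free step. For a fixed protocol, let $p^i_k$ be the $i$-th row of $A^k$. It is the law at time $k$ of the Markov chain with transition matrix $A$ started at $i$. Let $H^i_k\in[0,\log N]$ be its Shannon entropy, and define
\[
s^i(k)\triangleq\TV(p^i_k,p^i_{k+1}).
\]
By \eqref{eq:tv}, every nominal trajectory of initial diameter at most $c$ satisfies
\begin{equation}\label{eq:step}
\|u^i(k)\|\le c\,s^i(k).
\end{equation}

\begin{lemma}\label{lem:speed}
The value $\tau=\lceil4N^2/\alpha^2\rceil$ is valid for every protocol. For a fixed protocol,
\begin{equation}\label{eq:s1}
s^i(k+\tau)\le\frac12s^i(k),\qquad s^i(k)\le\frac1{2\sqrt{\beta(k+1)}} .
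\end{equation}
If $A$ is also symmetric, then $H^i_k$ is nondecreasing in $k$, and for $0\le l\le k$,
\begin{equation}\label{eq:s2}
s^i(k)\le\frac{\sqrt{H^i_{k+1}-H^i_l}}{2\beta(k+1-l)} .
\end{equation}
\end{lemma}

These estimates use known ideas. Quadratic mixing bounds are standard; see, for example, \citet{nedic}. Inequality \eqref{eq:s2} is a discrete-time counterpart of the bound on temporal Fisher information by entropy production \citep{nishiyama}. It is obtained by the perturbation method used for thermodynamic uncertainty relations \citep{liu}. Appendix~\ref{app:speed} gives a direct proof.

\begin{theorem}\label{thm:up}
With suitable $\nu^i$ and $K$, Algorithm~\ref{alg} is transparent and achieves resilient consensus with loss
\begin{enumerate}
\item $2c\tau$, as a local guard on switching protocols;
\item $2c\sqrt{\tau/\beta}$, as a local guard on fixed protocols;
\item $c\beta^{-1}\sqrt{\log N}\,(1+\log\tau)$, as a local guard on fixed symmetric protocols;
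\item $5c+4c\beta^{-1}\sqrt{\log N\log\tau}$, as an informed guard on fixed symmetric protocols.
\end{enumerate}
If $K=0$ and \eqref{eq:T2} is replaced by
\begin{equation}\label{eq:T3}
\|x^i(k)+u^i(k)-x^i(0)\|\le c,
\end{equation}
then the algorithm is transparent and achieves resilient consensus with loss $c$ on all protocols.
\end{theorem}

\begin{proof}
By \eqref{eq:tv}, the diameter of a nominal trajectory never increases and is at least halved every $\tau$ steps. Hence \eqref{eq:T1} holds along it whenever the initial diameter is at most $c$.

For statements 1--3, take $K=0$ and $\nu^i(k)=\lambda(k)\bar s(k\bmod\tau)$, where, respectively,
\[
\bar s(k)=1,\qquad \bar s(k)=\frac1{2\sqrt{\beta(k+1)}},\qquad \bar s(k)=\frac{\sqrt{\log N}}{2\beta(k+1)} .
\]
In the first case \eqref{eq:T2} follows from \eqref{eq:T1}. In the other two, it holds along nominal trajectories by \eqref{eq:step}, \eqref{eq:s1} and \eqref{eq:s2} with $l=0$. So the guard is transparent. The loss \eqref{eq:loss} equals $2c\sum_{k<\tau}\bar s(k)$, which gives the three bounds.

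For statement 4, take $\nu^i(k)=c\,s^i(k)$ and $K=\tau\lceil\log_2(2\tau)\rceil$. Transparency follows from \eqref{eq:step}. Since $\nu^i(k)\le\lambda(k)$, the second term of \eqref{eq:loss} is at most $c$. The first is at most $2c\max_i\sum_{k<\tau}s^i(k)$. For $j\ge1$, applying \eqref{eq:s2} with $l=2^{j-1}$ gives
\[
\sum_{2^j\le k<2^{j+1}}s^i(k)\le\frac{\sqrt{D_j}}{\beta},\qquad D_j\triangleq H^i_{2^{j+1}}-H^i_{2^{j-1}} .
\]
We have $\sum_jD_j\le2\log N$, and at most $\log_2\tau$ of these blocks meet $[2,\tau)$. By the Cauchy--Schwarz inequality,
$\sum_{k<\tau}s^i(k)\le2+2\beta^{-1}\sqrt{\log N\log\tau}$, as required.

Finally, a nominal trajectory stays in the convex hull of its initial states, so it passes \eqref{eq:T3}. Under attack, a nominal step that passes \eqref{eq:T3} ends in the convex set $\Xi(0)+\mathbb B_c$. A safe step ends in $\Xi(k)$, as shown in Appendix~\ref{app:res}. Validity follows by induction, and agreement follows from Lemma~\ref{lem:res}.
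\end{proof}

\section{Lower Bounds on the Loss}\label{sec:low}
In this section we put
\[
a\triangleq\frac1{4r^2},\qquad q\triangleq2r,
\]
and assume that $\alpha\le a$. Edges have weight $a$ unless stated otherwise, and the diagonal entries make the row sums one. In every construction, the diagonal entries are at least $1/2$ and Lemma~\ref{lem:grow} gives $r$-robustness.

\subsection{Imitating fault-free steps}
A memoryless guard cannot check that its observations at different times come from the same fault-free trajectory. The attacker can therefore imitate a different trajectory at each step.

\begin{definition}
Let $f$ be an in-neighbor of $i$ at time $k$ in some protocol. A number $\eta\ge0$ is \emph{plausible} for $(i,f)$ at time $k$ if \eqref{eq:nom} has a scalar solution $\xi$, with all initial values in $[0,c]$, such that
\[
\xi^j(k)=\xi^i(k)\ \text{ for every in-neighbor }j\ne f,\qquad|\xi^i(k+1)-\xi^i(k)|=\eta .
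\]
The protocol is called a \emph{witness}. The number $0$ is always plausible.
\end{definition}

\begin{lemma}\label{lem:replay}
Consider a fixed protocol in the class and a nonempty set $\mathcal Q\subset\mathcal B$. Suppose that each $i\in\mathcal Q$ has exactly one in-neighbor $f(i)$ outside $\mathcal Q$, and that $f(i)$ is faulty. For each $k$, let $\eta(k)$ be plausible at time $k$ for all pairs $(i,f(i))$, with this protocol as witness. If the benign agents start at $0$ and use a transparent memoryless guard, the faulty agents can enforce
\[
x^i(k)=\sum_{t<k}\eta(t)\,e\qquad(i\in\mathcal Q,\ k\ge0).
\]
For a local guard, the witness may be any protocol in the class, depending on $i$ and $k$, in which $i$ has the same in-neighbors and weights at time $k$.
\end{lemma}
\begin{proof}
Suppose that all agents in $\mathcal Q$ are at $x$ at time $k$. Let $f=f(i)$ send $x+(\eta(k)/a^{if})e$ to $i$. In the witness, consider the fault-free run with initial states $x\pm(\xi^j(0)-\xi^i(k))e$. These have diameter at most $c$, so the run obeys \eqref{eq:nom}. For one choice of the sign, agent $i$ has exactly the same data at time $k$ in this run as under the attack, and it moves to $x+\eta(k)e$. It must do the same under the attack. The claim follows by induction.
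\end{proof}

The loss is thus at least $\sum_k\eta(k)$. Moreover, the final agreement is displaced by this amount, although the benign agents agreed at the start.

\subsection{Directed networks}
\begin{proposition}\label{prop:dir}
Let $h=\lfloor N/q\rfloor\ge3$. There is a fixed protocol on which every transparent memoryless guard has loss at least $ch/(4\pi)$. On the same protocol, any deterministic algorithm that converges to the average in all fault-free runs of initial diameter at most $c$ has loss at least $(1-1/h)c$, whatever it stores or sends along the edges.
\end{proposition}
\begin{proof}
Take groups $V_0,\dots,V_{h-1}$ of $q$ agents each, and make $V_0$ a clique. For $v\ge1$, every agent of $V_v$ listens to all of $V_{v-1}$. Match $V_0$ with $V_{h-1}$, and let each agent of $V_0$ listen to its partner with weight $b\triangleq qa$. At every agent the incoming and outgoing weights have equal sums, so the matrix is doubly stochastic. Take $\mathcal Q=V_0$ and $\mathcal F=V_{h-1}$. This attack is $1$-local.

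Data that are constant on groups evolve by $\varphi(v)\mapsto(1-b)\varphi(v)+b\varphi(v-1)$, with $v\in\mathbb Z_h$. Let $\omega=\exp(2\pi\mathrm i/h)$. The function $\omega^{-v}$ is an eigenfunction with eigenvalue $z=1-b+b\omega$. Use the initial data $\frac c2(1+\operatorname{Re}(\zeta\omega^{-v}))$, where $|\zeta|=1$ and $\zeta z^k(z-1)$ is real. This shows that $\eta(k)=\frac c2|1-z||z|^k$ is plausible. Since $|1-z|=b|1-\omega|$ and $1-|z|\le1-|z|^2=b(1-b)|1-\omega|^2$, we obtain
\[
\sum_k\eta(k)\ge\frac{c}{2|1-\omega|}\ge\frac{ch}{4\pi}.
\]

For the second statement, consider the fault-free run that starts at $0$ on $V_0$ and at $ce$ elsewhere. Its average is $(1-1/h)ce$. Now start all benign agents at $0$, and let $V_{h-1}$ send to $V_0$ the messages of that run. The agents of $V_0$ cannot distinguish the two runs, so they converge to $(1-1/h)ce$.
\end{proof}

\subsection{Undirected networks and local guards}\label{sec:tree}
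Call an undirected graph \emph{layered} if its vertices are divided into layers $V_0,V_1,\dots$ so that every vertex of $V_v$ has $b_v^+$ neighbors in $V_{v+1}$, has $b_v^-$ neighbors in $V_{v-1}$, and has all its other neighbors in $V_v$. We require $b_0^+=1$.

Let $Y_k$ be the chain on the layer indices that starts at $0$, moves up from $v$ with probability $ab_v^+$, moves down with probability $ab_v^-$, and otherwise stays. Let $\mu_k$ be its law. Under \eqref{eq:nom}, initial data equal to $\varphi(v)$ on $V_v$ remain constant on layers, with value $\mathbb E\varphi(Y_k)$ on $V_0$. Let $\varphi$ be $c$ times the indicator of $\{v:\mu_{k+1}(v)>\mu_k(v)\}$. It follows that
\begin{equation}\label{eq:plaus}
\eta(k)=c\,\TV(\mu_k,\mu_{k+1})
\end{equation}
is plausible for every agent of $V_0$ and its neighbor in $V_1$.

To estimate \eqref{eq:plaus}, choose positive numbers $\pi_v$ with $b_v^+\pi_v=b_{v+1}^-\pi_{v+1}$. In a finite graph, $\pi_v=|V_v|$ will do. Define
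\begin{equation}\label{eq:g}
g(0)=0,\qquad g(v+1)-g(v)=\gamma_v\triangleq\frac{\pi_0+\dots+\pi_v}{a\,b_v^+\pi_v}.
\end{equation}
Then $ab_v^+\gamma_v-ab_v^-\gamma_{v-1}=1$, where the second term is absent for $v=0$. Hence $g(Y_k)-k$ is a martingale until $Y_k$ reaches the last layer, if there is one. It is a supermartingale at all times.

For integers $L\ge r$ and $m\ge1$, we construct a layered graph $\mathcal T(L,m)$ with layers $V_0,\dots,V_{mL}$. The layer $V_0$ is a clique of $r^2$ vertices. All other layers consist of groups of $r$ vertices. The layer $V_1$ is one group, whose vertices are joined to disjoint $r$-subsets of $V_0$. For $1\le v<mL$, each group of $V_v$ is completely joined to one child group of its own in $V_{v+1}$, or to two if $L$ divides $v$. The graph has $r^2+rL(2^m-1)\le rL2^m$ vertices. It is a thickened binary tree with stretched edges, a type of example familiar from the study of mixing times \citep{ding}. As $b_v^-=r$ for $v\ge1$, formula \eqref{eq:g} becomes
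\begin{equation}\label{eq:gamma}
\gamma_v=4r\,\frac{|V_0|+\dots+|V_v|}{|V_{v+1}|}.
\end{equation}

\begin{lemma}\label{lem:tree}
Let $m=(48r\kappa)^2$ for an integer $\kappa\ge1$, and put $t=mL^2$. On $\mathcal T(L,m)$,
\[
\sum_{t\le k<2t}\TV(\mu_k,\mu_{k+1})\ge\kappa/2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:tree}. One tree thus supplies a displacement of order $c\sqrt m$ while time doubles, and the choice of $L$ determines when this happens.

\begin{proposition}\label{prop:local}
Consider the complete graph on $r^2+1$ agents, one of which is faulty. As $N\to\infty$, a local guard has loss $\Omega(c\log^{3/2}N)$ on this graph if it is transparent for fixed symmetric protocols. It has loss $\Omega(cN^2)$ if it is transparent for switching protocols.
\end{proposition}
\begin{proof}
Take $\mathcal Q=\mathcal B$. An agent of the complete graph and an agent of the layer $V_0$ in $\mathcal T(L,m)$ both have $r^2$ neighbors, each of weight $a$. After relabeling, any $\mathcal T(L,m)$ with at most $N$ vertices can therefore serve as a witness in Lemma~\ref{lem:replay}.

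Let $\kappa$ be the largest integer with $m=(48r\kappa)^2\le\frac12\log_2N$, so that $\kappa=\Theta(\sqrt{\log N})$. Let $L$ range over the powers of two in $[r,\sqrt N/r]$. There are $\Theta(\log N)$ such values, each tree has at most $N$ vertices, and the time intervals $[mL^2,2mL^2)$ are disjoint. On each interval, use \eqref{eq:plaus} for the corresponding tree. At all other times, use $\eta(k)=0$. Lemma~\ref{lem:tree} gives $\sum_k\eta(k)=\Omega(c\log^{3/2}N)$.

For switching protocols, use $\mathcal T(L,1)$ with $L=\lfloor N/r\rfloor-r\ge2r$. Here \eqref{eq:gamma} gives $\gamma_v=4r(r+v)$, so $g(v)\ge2rv^2$. Start with the value $c$ on the layers $v>L/2$ and $0$ elsewhere. Since $\mathbb Eg(Y_k)\le k$, the value on $V_0$ at a time $k\le L^2/4$ is
\[
c\,\mathbb P(Y_k>L/2)\le\frac{2ck}{rL^2}\le\frac c6 .
\]
The average is conserved and is at least $cL/(2L+2r)\ge c/3$. Hence some layer $V_v$ with $v\ge1$ has value at least $c/3$ at time $k$. Let the witness switch at that time to the graph in which $V_1$ and $V_v$ exchange places. This makes a step of length at least $ac/6$ plausible. Summing over $k\le L^2/4$ gives $\Omega(cN^2)$.
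\end{proof}

\subsection{Undirected networks and informed guards}
Against an informed guard, the attacked network must be its own witness. For even $M\ge6$ and odd $J$, define $\mathcal W(M,J)$ as follows. Take cliques $Q_v$, $v\in\mathbb Z_M$, of $q$ agents each, and join consecutive cliques completely. For each even $v$, add a \emph{connector} $f_v$ adjacent to all of $Q_v\cup Q_{v+J}$. The graph has $(2r+\frac12)M$ agents. Each clique agent is adjacent to exactly one connector, and no two connectors are adjacent. Making all connectors faulty is therefore a $1$-local attack.

\begin{proposition}\label{prop:wall}
As the odd integer $J$ grows, every transparent memoryless guard has loss $\Omega(c\log J)$ on $\mathcal W(2J^2,J)$.
\end{proposition}

The proof is in Appendix~\ref{app:wall}. We can now collect the results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:up} with $\beta=\alpha$ and $\tau=\lceil4N^2/\alpha^2\rceil$, since a local guard is also an informed one. Proposition~\ref{prop:local} gives the lower bounds in statements 1 and 3. Proposition~\ref{prop:dir} gives those in statement 2 and for guards with memory. For statement 4, apply Proposition~\ref{prop:wall} with the largest odd $J$ such that $(4r+1)J^2\le N$.
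\end{proof}

\subsection{Comparisons with existing works}
In Algorithm~2 of \citet{yan}, an agent makes the nominal step if every received value is within $c_0\sigma^k$ of the weighted mean of the received values, where $0<\sigma<1$. Their stated loss is $(1-\alpha)c_0/(1-\sigma)$. The next result shows that this order is reached, even when the parameters are tuned to the actual network.

\begin{proposition}\label{prop:yan}
On $\mathcal W(M,1)$, faulty connectors can displace the agreement of that algorithm by $ac_0/(1-\sigma)$. If its test never fails in fault-free runs of initial diameter at most $c$, this displacement is at least $cM^2/(251r)$.
\end{proposition}
\begin{proof}
When all benign agents are at $x$, let the connectors send $x+c_0\sigma^ke$. The test passes, and all benign agents move by $ac_0\sigma^ke$. Summing over $k$ proves the first statement.

For the second, start a fault-free run with $ce$ at one connector and $0$ elsewhere. A clique agent has $6r$ neighbors, so the test at time $0$ requires $c_0\ge(1-\frac1{6r})c\ge\frac{17}{18}c$.

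Next, start from a small multiple of an eigenvector for the second largest eigenvalue $\lambda_2$ of $A$. Some agent has two neighbors with different entries, because the graph is connected and not bipartite. This difference decays as $\lambda_2^k$, so $\sigma\ge\lambda_2$. Consider the vector equal to $\cos(2\pi v/M)$ on $Q_v$ and $f_v$. Its sum is zero and its squared norm is $n/2$. It changes by at most $2\pi/M$ along each of the at most $3rn$ edges. The Rayleigh quotient gives $1-\lambda_2\le6\pi^2/(rM^2)$, and the bound follows.
\end{proof}

On the same network, Theorem~\ref{thm:up} gives $O(c\log^{3/2}N)$ without any knowledge of the spectrum.

Several other lines of work are related. \citet{xiang}, \citet{abbas} and \citet{milentijevic} relax convex validity in order to tolerate more faults in high dimension, without requiring a nominal trajectory to be preserved. The loss studied here has a different cause and is present already for $d=1$. Time-varying thresholds are used for attack detection by \citet{chen}, and clipped updates for robust gossip by \citet{he} and \citet{gaucher}. \citet{mo} study the states that a stealthy attacker can reach against a given detector, whereas Theorem~\ref{thm:main} optimizes over the guard.

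\section{Numerical Example}\label{sec:num}
Take $d=F=1$, so that $r=3$, and consider $\mathcal W(M,1)$ with $\alpha=a=1/36$ and $\beta=1/2$. The table evaluates Proposition~\ref{prop:yan} and Theorem~\ref{thm:up}, with the universal value of $\tau$ from Lemma~\ref{lem:speed}. Its entries are proved bounds on the loss, in units of $c$; no simulation is involved.

\begin{center}
\begin{tabular}{lrr}
\toprule
 & $N=13{,}000$ & $N=130{,}000$\\
\midrule
Algorithm 2 of \citet{yan}, without false alarms & $\ge5{,}300$ & $\ge531{,}000$\\
Algorithm~\ref{alg}, local & $\le176$ & $\le228$\\
Algorithm~\ref{alg}, informed & $\le135$ & $\le161$\\
Algorithm~\ref{alg} with test \eqref{eq:T3} & $\le1$ & $\le1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}
For fixed $d$, $F$ and a sufficiently small weight bound $\alpha$, we have determined how the price of transparency grows with $N$ in the settings of Theorem~\ref{thm:main}. A memoryless guard must accept, at each time separately, any step that some fault-free run could take. The total length of these steps is polylogarithmic for fixed symmetric weights and can be polynomial otherwise. One stored vector removes the growth. The constants have not been optimized, and those in Lemma~\ref{lem:tree} are large. The sharp dependence on $r$ and $\alpha$, and the price for guards that know a whole switching schedule in advance, are not determined here.

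\appendix

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}
\textbf{Part I: Validity.} Each of $\mathcal Y^\ell$ and $\mathcal Z^\ell$ contains at least $r-F$ benign values. Hence $y^\ell,z^\ell\in\Xi(k)$, and a safe step ends in $\Xi(k)$. Before time $K$, agent $i$ moves by at most $\nu^i(k)$ at step $k$. From time $K$ on, every new benign state is within $\max_i\nu^i(k)$ of $\Xi(k)$. Adding these bounds gives \eqref{eq:loss}.

\medskip\noindent
\textbf{Part II: Agreement.} We follow the shrinking-set argument of \citet{leblanc} and \citet{yan}. Of the two tests, only \eqref{eq:T1} is used. It implies that a nominal step has length at most $\lambda(k)$.

Fix a coordinate $\ell$, and let $\Delta(k)$ be the difference between the largest and smallest benign $\ell$-th entries. Fix $k_0\ge K$ and put $\epsilon=\sum_{k\ge k_0}\lambda(k)$. From time $k_0$ on, all benign $\ell$-th entries lie in an interval $[w_-,w_+]$ of length $w=\Delta(k_0)+2\epsilon$. Let $\theta_t=(4d)^{-t}w/2$ and define the disjoint sets
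\[
\mathcal U_t=\{i\in\mathcal B:x^i_\ell(k_0+t)>w_+-\theta_t\},\qquad
\mathcal L_t=\{i\in\mathcal B:x^i_\ell(k_0+t)<w_-+\theta_t\}.
\]

Suppose first that $\theta_N\ge4\epsilon$, and let $t<N$. Consider two kinds of benign agent $i$.
\begin{enumerate}
\item Suppose that $i\notin\mathcal U_t$. Its next entry is at most $w_+-\theta_t+\epsilon$ after a nominal step, and at most $w_+-\theta_t/2$ after a safe step.
\item Suppose that $i\in\mathcal U_t$ has at least $r$ in-neighbors outside $\mathcal U_t$. At least $r-F$ of them are benign and so have entries at most $w_+-\theta_t$. After a nominal step, \eqref{eq:T1} bounds the next entry of $i$ by $w_+-\theta_t+2\epsilon$. In a safe step, $\mathcal Y^\ell$ contains $r-F$ points with entries at most $w_+-\theta_t$, so the $\ell$-th entry of $y^\ell$ obeys the same bound. The next entry of $i$ is then at most $w_+-\theta_t/(4d)$.
\end{enumerate}
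Since $2\epsilon\le\theta_t/2$, in all cases $i\notin\mathcal U_{t+1}$. The symmetric statements hold for $\mathcal L_t$. Thus neither set gains members, and by robustness one of them loses a member whenever both are nonempty. So $\mathcal U_N$ or $\mathcal L_N$ is empty, and $\Delta(k_0+N)\le w-\theta_N$.

If instead $\theta_N<4\epsilon$, then $\Delta(k_0+N)\le w\le w-\theta_N+4\epsilon$. In both cases,
\[
\Delta(k_0+N)\le\Big(1-\tfrac12(4d)^{-N}\Big)\Delta(k_0)+6\sum_{k\ge k_0}\lambda(k).
\]
By \eqref{eq:lambda}, $\Delta(k_0)$ and $w$ tend to zero exponentially as $k_0\to\infty$. All later benign entries lie in an interval of length $w$, so they converge exponentially to a common limit. \qed

\section{Proof of Lemma~\ref{lem:speed}}\label{app:speed}
\textbf{Part I: The value of $\tau$.} Let $p$ be a probability row vector, $v=p-\mathbf 1/n$ and $E=\|v\|_2^2$. For any matrix $A$ of a protocol,
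\[
\|v\|_2^2-\|vA\|_2^2=\sum_j\sum_{i<l}a^{ij}a^{lj}(v_i-v_l)^2\ge\alpha^2\sum_{(i,j):\,a^{ij}>0}(v_i-v_j)^2 .
\]
A robust graph is weakly connected. Applying the Cauchy--Schwarz inequality along a path shows that the right side is at least $\alpha^2(\max v-\min v)^2/N$. Also $E=\sum_jp_jv_j\le\max v-\min v$.

Each multiplication therefore reduces $E$ by at least $\alpha^2E^2/N$. It increases $1/E$ by at least $\alpha^2/N$, unless $E$ becomes zero. After $\lceil4N^2/\alpha^2\rceil$ multiplications, $E\le1/(4N)$ and $\|v\|_1\le1/2$. Hence any two rows of the product are at total variation distance at most $1/2$.

For any valid $\tau$, applying \eqref{eq:tv} to the rows of $A^\tau$ gives the first inequality in \eqref{eq:s1}.

\medskip\noindent
\textbf{Part II: A variance bound.} We omit the index $i$ and write $A_{xy}$ for the entries of $A$. Let $X_t$ be the Markov chain with transition matrix $A$ and laws $p_t$. Given numbers $w_t(x,y)$, let $W_t$ be the matrix with off-diagonal entries $A_{xy}w_t(x,y)$ and zero row sums. Suppose that
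\begin{equation}\label{eq:W}
p_tW_t=p_{t+1}-p_t\qquad(l\le t\le k).
\end{equation}
Put $Z=\sum_{t=l}^kW_t(X_t,X_{t+1})/A_{X_tX_{t+1}}$. For every function $\varphi$,
\[
\mathbb E[Z\varphi(X_{k+1})]=\sum_{t=l}^kp_tW_tA^{k-t}\varphi=(k+1-l)(p_{k+1}-p_k)\varphi .
\]
Taking $\varphi$ to be the sign of $p_{k+1}-p_k$ gives $2(k+1-l)s(k)\le(\mathbb EZ^2)^{1/2}$.

The terms of $Z$ are martingale differences, since $W_t$ has zero row sums. By the Cauchy--Schwarz inequality, $W_t(x,x)^2\le(1-A_{xx})\sum_{y\ne x}A_{xy}w_t(x,y)^2$. Consequently,
\begin{equation}\label{eq:var}
4(k+1-l)^2s(k)^2\le\frac1\beta\sum_{t=l}^kI_t,\qquad I_t\triangleq\sum_{x\ne y}p_t(x)A_{xy}w_t(x,y)^2 .
\end{equation}
The choice $w_t\equiv1$ makes $W_t$ equal to $A$ minus the identity. It satisfies \eqref{eq:W} and has $I_t\le1$. With $l=0$, this proves the second inequality in \eqref{eq:s1}.

\medskip\noindent
\textbf{Part III: The symmetric case.} Write $p=p_t$ and $p'=p_{t+1}$, and choose
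\[
w_t(x,y)=\frac{p(x)-p(y)}{p(x)+p(y)},\qquad\text{with }0/0=0 .
\]
Since $A$ is symmetric and $w_t$ is antisymmetric,
\[
(pW_t)(y)=\sum_{x\ne y}A_{xy}\big(p(x)+p(y)\big)w_t(x,y)=p'(y)-p(y).
\]
So \eqref{eq:W} holds. Moreover,
\[
I_t=\frac12\sum_{x,y}A_{xy}\frac{(p(x)-p(y))^2}{p(x)+p(y)}\le\sum_{x,y}A_{xy}\big(\sqrt{p(x)}-\sqrt{p(y)}\big)^2 .
\]
The elementary inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives
\[
H_{t+1}-H_t=\sum_{x,y}A_{xy}\Big(p(x)\log\frac{p(x)}{p'(y)}-p(x)+p'(y)\Big)\ge\sum_{x,y}A_{xy}\big(\sqrt{p(x)}-\sqrt{p'(y)}\big)^2 .
\]
For fixed $y$, the last sum over $x$ is at least the variance of $\sqrt p$ under the weights $A_{xy}$. This variance equals $\sum_{x<x'}A_{xy}A_{x'y}(\sqrt{p(x)}-\sqrt{p(x')})^2$. Keeping only the pairs that contain $y$ bounds it below by $\beta\sum_xA_{xy}(\sqrt{p(x)}-\sqrt{p(y)})^2$. Thus $H_{t+1}-H_t\ge\beta I_t\ge0$. Substituting in \eqref{eq:var} proves \eqref{eq:s2}. \qed

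\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Let $0\le v<mL$ and $j=\lfloor v/L\rfloor$. Then $|V_{v+1}|=r2^j$ and
\[
|V_0|+\dots+|V_v|=r^2+rL(2^j-1)+r2^j(v-jL).
\]
Since $L\ge r$, this sum is at most $2rL2^j$. It is at least $rL2^{j-1}$ when $j\ge1$. By \eqref{eq:gamma}, $\gamma_v\le8rL$ for all $v$, and $\gamma_v\ge2rL$ for $v\ge L$. In particular,
\[
g(mL)\ge2r(m-1)L^2\ge3t .
\]

Let $S_k$ be the martingale $g(Y_k)-k$, stopped when $Y_k$ reaches $mL$. Each increment has conditional variance at most $(8rL)^2$. Put $w=t/(2\kappa)$, which is an integer. Kolmogorov's inequality gives
\[
\mathbb P\Big(\max_{k\le2t}|S_k|\ge w\Big)\le\frac{2t(8rL)^2}{w^2}=\frac{512r^2\kappa^2}{m}=\frac29 .
\]
Outside this event, the last layer is not reached by time $2t$, because reaching it would give $S_k\ge3t-2t\ge w$. Hence
\[
\mathbb P\big(|g(Y_k)-k|<w\big)\ge3/4\qquad(k\le2t).
\]
If $k+2w\le2t$, the set $\{v:g(v)<k+w\}$ therefore has mass at least $3/4$ under $\mu_k$ and at most $1/4$ under $\mu_{k+2w}$. So $\TV(\mu_k,\mu_{k+2w})\ge1/2$. The interval $[t,2t]$ consists of $\kappa$ intervals of length $2w$, and the triangle inequality completes the proof. \qed

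\section{Proof of Proposition~\ref{prop:wall}}\label{app:wall}
\textbf{Part I: An infinite layered graph.} Take cliques $Q_{u,w}$ of size $q$ for $(u,w)\in\mathbb Z^2$, and call $w$ the row. Join $Q_{u,w}$ completely to $Q_{u+1,w}$. Whenever $u+w$ is even, add a connector with label $(u,w)$, adjacent to $Q_{u,w}\cup Q_{u,w+1}$.

Let $V_0$ be row $0$. For $w\ge1$, define three further layers:
\begin{itemize}
\item $V_{3w-2}$ consists of the connectors between rows $w-1$ and $w$, and between rows $1-w$ and $-w$;
\item $V_{3w-1}$ consists of the cliques in rows $\pm w$ that are adjacent to these connectors;
\item $V_{3w}$ consists of the other cliques in rows $\pm w$.
\end{itemize}
This graph is layered, with $b_0^+=1$. For $v\ge1$, the pair $(b_v^-,b_v^+)$ equals $(q,q)$, $(1,2q)$ or $(2q,1)$ when $v$ is congruent to $1$, $2$ or $0$ modulo $3$, respectively.

In \eqref{eq:g}, take $\pi_v=1$ for $v\equiv1\pmod3$ and $\pi_v=q$ otherwise. Then $\gamma_v$ lies between two positive constant multiples of $v+1$, and $g(v)$ between two positive constant multiples of $v^2$. So there is a constant $B=B(r)$ such that the square of any one-step change of $g$ from state $v$ is at most $B(1+g(v))$. For $k\ge1$, the martingale property gives
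\[
\mathbb Eg(Y_k)=k,\qquad\operatorname{Var}g(Y_k)\le\sum_{t<k}B(1+t)\le Bk^2 .
\]
Put $\rho=1/(8+8B)$ and $R=\lceil2/\rho\rceil$. For $l\ge1$, the Paley--Zygmund and Markov inequalities give
\[
\mathbb P\big(g(Y_{Rl})\ge Rl/2\big)\ge2\rho,\qquad\mathbb P\big(g(Y_l)\ge Rl/2\big)\le\rho .
\]
Thus $\TV(\mu_l,\mu_{Rl})\ge\rho$. Summing over $l=1,R,R^2,\dots$ yields
\begin{equation}\label{eq:wall}
\sum_{k+1<J/2}\TV(\mu_k,\mu_{k+1})=\Omega(\log J).
\end{equation}

\medskip\noindent
\textbf{Part II: Transfer to the finite graph.} Since $J$ is odd, the map $(u,w)\mapsto u+Jw\pmod{2J^2}$ induces a map onto $\mathcal W(2J^2,J)$ that is bijective on every neighborhood. Solutions of \eqref{eq:nom} therefore lift to solutions on the infinite graph.

This map is injective on every ball of radius less than $J/2$. Indeed, two labels in such a ball differ by some $(u,w)$ with $|u|,|w|\le J-1$. Then $|u+Jw|<J^2$, so $u+Jw\equiv0\pmod{2J^2}$ forces $u=w=0$.

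Let $i$ be any clique agent of the finite graph, and choose a preimage $\tilde\imath$ in row $0$. Fix $k$ with $k+1<J/2$. Copy the initial data used for \eqref{eq:plaus} from the ball of radius $k+1$ about $\tilde\imath$ to its image, and use $0$ elsewhere. The values at $\tilde\imath$ and its neighbors at time $k$, and at $\tilde\imath$ at time $k+1$, depend only on that ball. Hence $c\,\TV(\mu_k,\mu_{k+1})$ is plausible for $i$ and its connector in the finite graph.

Apply Lemma~\ref{lem:replay} with all connectors faulty, $\mathcal Q=\mathcal B$, and $\eta(k)=0$ for $k+1\ge J/2$. By \eqref{eq:wall}, the loss is $\Omega(c\log J)$. \qed

\end{document}
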